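# Discrete Approximation of Almost Every Pontryagin Extremal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed Pontryagin system of a nonlinear control problem with an arbitrary compact control set. The dynamics have linear growth and are locally $C^{1,1}$ in time and state, and the terminal functions are $C^2$. No convexity, coercivity, or switching structure is assumed. We prove that this discontinuous system has exactly one solution for almost every initial pair of state and adjoint state. This solution is *regular*: it is generated by a classical control, is Lipschitz stable, and has an endpoint differentiable in the initial pair. The Euler scheme converges to it with order one. For almost every choice of initial state, linear cost term, and constraint levels, each regular normal extremal is approximated with order one by exact discrete extremals. For almost all data of a free-endpoint problem, the optimal extremal is regular if and only if a mixed Hessian of the value function is nonsingular. Extremals that require relaxed controls belong to the exceptional null set.

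**Key Words.** Optimal control, relaxed controls, minimum principle, discretization, Hamiltonian inclusions, almost everywhere uniqueness, error estimates.

## 1. Introduction

Numerical methods for nonconvex control problems usually compute extremals of a discretized problem. Chryssoverghi and Bacopoulos (Ref. 1) proved that cluster points of discrete relaxed extremals are extremal. We consider the converse question: which extremals are limits of discrete ones, and at what rate?

The known estimates require coercivity (Ref. 2) or growth conditions of bang-bang type (Ref. 3). The local theory of extremals likewise starts from a prescribed structure (see Ref. 4). Smoothness of the data does not supply such a structure. Any measurable control can be time-optimal for a smooth system (Ref. 5), and chattering can persist under perturbation (see Ref. 6). We show that no structural assumption is needed if a null set of initial values of the Pontryagin system is discarded.

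The right-hand side of this system is a divergence-free field of bounded variation. Such fields have a unique measure-preserving flow (Refs. 7–8), but this does not give uniqueness of trajectories from almost every point. That property holds for $W^{1,q}$ fields when $q$ exceeds the dimension (Ref. 9), and can fail when $q$ is below the dimension (Ref. 10). Lipschitz estimates for the flow on large sets are known for $q>1$ (Ref. 11) and for autonomous planar fields of bounded variation (Ref. 12). For general fields of bounded variation, differentiability is known in measure (Ref. 13).

For the Pontryagin system, Theorem 4.1 gives uniqueness among all trajectories, Lipschitz stability, and classical differentiability, at almost every initial value. To our knowledge this is new, even for autonomous concave Hamiltonians. The proof uses two earlier ideas. One is to compare trajectories by an estimate that involves a density at only one of them (Refs. 9–10). The other is anisotropic rescaling (Ref. 14), combined as in Ref. 8 with Alberti's rank-one theorem (Ref. 15). We obtain the first estimate from concavity, choose the rescaling to be symplectic, and control all scales at once by a covering argument for tubes around trajectories.

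The consequences for discretization are drawn in Sections 5 and 6. The error constants depend on the extremal. We do not classify the exceptional extremals. Two examples show that they need not be limits of discrete extremals, and that they can be optimal for an open set of data.

## 2. Continuous Relaxed Problem

Let $I:=[0,T]$, let $U$ be a compact metric space, and let $M_1(U)$ be the set of probability measures on $U$. A relaxed control is a measurable map $r:I\to M_1(U)$ (Ref. 16). It is classical if its values are Dirac measures. A measure in place of the argument $u$ denotes integration in $u$. Balls $B(y,s)$ are closed, and
$$\|\eta\|_{1,1}:=|\eta(0)|+\int_I|\eta'|\,dt.$$

The continuous relaxed problem (CRP) with data $(x_0,a,b)$, $b=(b_1,b_2)$, is to minimize $g_0(x(T))+a\cdot x(T)$ subject to
$$x'=f(t,x,r(t)),\qquad x(t)\in\mathbb R^p,\tag{1}$$
$$x(0)=x_0,\qquad g_1(x(T))=b_1\in\mathbb R^{m_1},\qquad g_2(x(T))\le b_2\in\mathbb R^{m_2}.\tag{2}$$

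**Assumption A1.** The function $f$ and its derivative with respect to $(t,x)$ are continuous on $\mathbb R\times\mathbb R^p\times U$. This derivative is Lipschitzian in $(t,x)$ on bounded sets, uniformly in $u$, and $|f(t,x,u)|\le c_0(1+|x|)$.

**Assumption A2.** The functions $g_0,g_1,g_2$ are of class $C^2$.

Set $d:=2p$, $\xi:=(x,z)\in\mathbb R^d$, $y:=(t,\xi)$, and
$$H(y):=\min_{u\in U}z\cdot f(t,x,u).$$
An *arc* is an absolutely continuous pair $\xi=(x,z)$ on $I$ which, for some relaxed control, satisfies (1) and
$$z'=-z\cdot f_x(t,x,r(t)),\qquad z\cdot f(t,x,r(t))=H(t,x,z),\qquad\text{a.e.}\tag{3}$$
A *normal extremal* is an arc satisfying (2), together with multipliers $\lambda=(\lambda_1,\lambda_2)$, $\lambda_2\ge0$, such that
$$z(T)=a+(g_{0x}+\lambda_1\cdot g_{1x}+\lambda_2\cdot g_{2x})(x(T)),\qquad\lambda_2\cdot[g_2(x(T))-b_2]=0.\tag{4}$$

A function is semiconcave if it becomes concave after a multiple of $|y|^2$ is subtracted. Under A1, $H$ is semiconcave on every ball. Let $\partial H$ be its superdifferential, and $\partial_\xi H$ the $\xi$-component of this set. With $J(v,w):=(w,-v)$, define
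$$F(y):=J\partial_\xi H(y),\qquad F_\rho(y):=\operatorname{co}F(B(y,\rho)),\quad\rho\ge0.$$
The map $F$ is upper semicontinuous, with nonempty compact convex values. A *$\rho$-solution* is an absolutely continuous function $\eta$ with $\eta'\in F_\rho(t,\eta)$ a.e. A *solution* is a $0$-solution. By the convergence theorem for differential inclusions (Ref. 17), uniform limits of $\rho$-solutions, as $\rho\to0$, are solutions.

**Proposition 2.1.** Under Assumption A1,
$$F(y)=\{(f(t,x,m),-z\cdot f_x(t,x,m))\mid m\in M_1(U),\ z\cdot f(t,x,m)=H(y)\},\tag{5}$$
and the arcs are exactly the solutions on $I$.

**Proof.** The superdifferential of a minimum of $C^1$ functions over a compact parameter set is the convex hull of the active gradients (Ref. 18, Section 3.4). This gives (5). Filippov's measurable selection lemma gives the second assertion. □

**Lemma 2.1.** Under Assumption A1, for every ball $\Omega_0\subset\mathbb R^d$ there is a compactly supported semiconcave function $\tilde H$ with the following property. For $\rho\le1$, the $\rho$-solutions starting in $\Omega_0$ are the same for $H$ and $\tilde H$, and $\tilde H=H$ within distance $2$ of their graphs.

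**Proof.** By (5), a $\rho$-solution starting in $\Omega_0$ satisfies $|x'|\le c_0(2+|x|)$, and consequently $|z'|\le C(1+|z|)$. It therefore stays in a fixed ball $\Omega_1$. Set $\tilde H:=\chi H$, where $\chi\ge0$ is smooth, compactly supported, and equal to $1$ within distance $3$ of $I\times\Omega_1$. Then $\tilde H$ is a minimum of functions whose gradients have a common Lipschitz constant, so it is semiconcave. A $\rho$-solution for $\tilde H$ is one for $H$ while it is within distance $1$ of $\Omega_1$. Hence, if it starts in $\Omega_0$, it cannot leave $\Omega_1$. □

**Definition 2.1.** An arc $\xi$ is *$L$-stable* if, for $0\le\rho\le1$ and every $\rho$-solution $\eta$ with $|\eta(0)-\xi(0)|\le1$,
$$\|\eta-\xi\|_{1,1}\le L(|\eta(0)-\xi(0)|+\rho),\tag{6a}$$
$$\int_I\operatorname{diam}F_\rho(t,\xi(t))\,dt\le L\rho.\tag{6b}$$
It is *regular* if, for some $L$ and some matrix $A$, it is $L$-stable and, for the same $\rho$ and $\eta$,
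$$|\eta(T)-\xi(T)-A[\eta(0)-\xi(0)]|\le o(|\eta(0)-\xi(0)|)+L\rho,\tag{7}$$
where the function $o(\cdot)$ is independent of $\eta$ and $\rho$.

**Proposition 2.2.** Under Assumption A1, an $L$-stable arc is the only arc with its initial value. It is generated by a classical control, and its derivative agrees a.e. with a function of bounded variation.

**Proof.** Take $\rho=0$. Then (6a) gives uniqueness, and (6b) gives $F(t,\xi(t))=\{\xi'(t)\}$ a.e. By (5), any measurable selection of the minimizers of $z(t)\cdot f(t,x(t),\cdot)$ generates $\xi$. Finally, $\xi'(t+s)\in F_{Cs}(t,\xi(t))$ with $C:=1+\|\xi'\|_\infty$. Thus $\int_0^{T-s}|\xi'(t+s)-\xi'(t)|\,dt\le LCs$ for small $s>0$. □

## 3. Discrete Relaxed Problem

Let $0=t_0<\dots<t_k=T$ be any partition, with $h_i:=t_{i+1}-t_i$ and $h:=\max_ih_i$. The discrete relaxed problem (DRP) has the same cost and constraints as the CRP, with (1) replaced by
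$$x_{i+1}=x_i+h_if(t_i,x_i,r_i),\qquad r_i\in M_1(U).\tag{8a}$$
Unlike Ref. 1, we do not perturb the constraint levels. The discrete minimum principle (Ref. 1, Theorem 3.2) consists of terminal conditions and the relations
$$z_i=z_{i+1}+h_iz_{i+1}\cdot f_x(t_i,x_i,r_i),\tag{8b}$$
$$z_{i+1}\cdot f(t_i,x_i,r_i)=H(t_i,x_i,z_{i+1}).\tag{8c}$$

A *discrete arc* is the piecewise linear interpolant $\eta$ of a sequence $(x_i,z_i)$ satisfying (8). If it also satisfies (2) and (4), it is a *normal extremal of the DRP*. By (5), the relations (8) say that the slopes $v_i$ of $\eta$ satisfy
$$v_i\in F(t_i,x_i,z_{i+1}),\qquad i=0,\dots,k-1.\tag{9}$$

**Lemma 3.1.** Under Assumption A1, for every ball $\Omega_0$ there is a constant $C$ such that the following holds for small $h$. Discrete arcs start from every point of $\Omega_0$, and all such arcs are $Ch$-solutions. They are unchanged if $H$ is replaced in (9) by the function $\tilde H$ of Lemma 2.1.

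**Proof.** The $x_i$ are bounded by the discrete Gronwall inequality. Then (8b) gives $|z_{i+1}|\le|z_i|/(1-Ch_i)$, so the $z_i$ and the slopes are bounded. Hence $(t_i,x_i,z_{i+1})$ is within $Ch$ of $(t,\eta(t))$ on $[t_i,t_{i+1}]$, and $\eta$ is a $Ch$-solution.

The field $\tilde F$ of $\tilde H$ is bounded, say by $M$. A polygon satisfying (9) for $\tilde F$ is therefore a $(1+M)h$-solution for $\tilde H$. By Lemma 2.1, the two versions of (9) are equivalent.

For a fixed initial value, the nodes depend continuously on $(v_i)\in B(0,M)^k$. Kakutani's theorem, applied to $(v_i)\mapsto\prod_i\tilde F(t_i,x_i,z_{i+1})$, gives existence. □

## 4. Regularity of Almost Every Arc

Until Theorem 4.1, $H$ denotes an arbitrary compactly supported semiconcave function on $\mathbb R^{d+1}$. Choose $c\ge0$ such that
$$\varphi(y):=(c/2)|y|^2-H(y)$$
is convex, and let $M\ge1$ bound $F$. The Hessian $D^2\varphi$ is a locally finite measure with positive semidefinite values. Its diagonal blocks are denoted by $\varphi_{tt}$ and $\Sigma:=D^2_\xi\varphi$. The constants $C_1,C_2,\dots$ depend only on $d$.

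**Lemma 4.1.** For every convex function $\psi$ on $\mathbb R^{d+1}$, with subdifferential $\partial\psi$ and Laplacian measure $\Delta\psi$,
$$\operatorname{diam}\partial\psi(B(y,s))\le C_1s^{-d}\,\Delta\psi(B(y,4s)).$$

**Proof.** By scaling, take $y=0$ and $s=1$. Suppose first that $\psi$ is smooth, and set
$$q:=\nabla\psi(0),\qquad\psi_0(y):=\psi(y)-\psi(0)-q\cdot y\ge0.$$
The mean $m(s)$ of $\psi_0$ over the sphere of radius $s$ is convex and nondecreasing in $s$, and $m(0)=0$. By the divergence theorem,
$$m(3)\le3m'(3)=C\,\Delta\psi(B(0,3)).$$
For $|y|\le2$, the value $\psi_0(y)$ is at most the mean of $\psi_0$ over $B(y,1)$, hence at most $3^{d+1}m(3)$. By mollification, we obtain for every convex $\psi$, with some $q\in\partial\psi(0)$,
$$0\le\psi_0\le C\,\Delta\psi(B(0,4))\qquad\text{on }B(0,2).$$
If $|y|\le1$ and $q'\in\partial\psi(y)$, then $(q'-q)\cdot e\le\psi_0(y+e)$ for every unit vector $e$. This bounds $|q'-q|$ as required. □

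Let $\mathcal X$ be the linear space of symmetric $d\times d$ matrices with $XJ=-JX$. For $X\in\mathcal X$, the matrix $S=\exp X$ is positive definite and satisfies
$$SJ=JS^{-1},\qquad\det S=1.\tag{10}$$
The next lemma uses these matrices to make the singular part of $\Sigma$ small.

**Lemma 4.2.** Let $Q\subset\mathbb R^{d+1}$ be compact and $\epsilon>0$. There are a continuous map $S:Q\to\exp\mathcal X$, a constant $K$, and a nonnegative measure $\nu_0$ of mass at most $\epsilon$, such that
$$\operatorname{tr}(S(\cdot)^{-2}\Sigma)\le K\,dy+\nu_0\qquad\text{on }Q.$$

**Proof.** Alberti's theorem (Ref. 15) states that the singular part of the derivative of a map of bounded variation has a density of rank one with respect to its total variation. Apply it to $\nabla\varphi$. The singular part of $\Sigma$ then has the form $(e\otimes e)\mu^s$, where $\mu^s$ is a nonnegative measure and $|e(y)|=1$.

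For $\kappa>0$, the matrix
$$X_0:=\kappa(e\otimes e-Je\otimes Je)$$
belongs to $\mathcal X$ and satisfies $X_0e=\kappa e$. Thus
$$\int_Q|\exp(-X_0)e|^2\,d\mu^s=\exp(-2\kappa)\mu^s(Q)<\epsilon/2$$
for large $\kappa$. Approximate $X_0$, $\mu^s$-a.e., by uniformly bounded continuous $\mathcal X$-valued maps. By dominated convergence, the strict inequality holds for one of them, say $X$. Set $S:=\exp X$.

The absolutely continuous part of $\operatorname{tr}(S^{-2}\Sigma)$ has a density $w\in L^1(Q)$. Choose $K$ such that $\int_Q(w-K)^+dy\le\epsilon/2$, and set
$$\nu_0:=|S^{-1}e|^2\mu^s+(w-K)^+dy.\qquad\square$$

We now divide time and phase space into cells. Let $\Omega\subset\mathbb R^d$ be a ball whose interior contains the projection of $\operatorname{supp}H$. Solutions starting in $\Omega$ remain there. Fix $\epsilon>0$ and apply Lemma 4.2 to
$$Q:=[-1,T+1]\times(\Omega+B(0,1)).$$
Choose $\gamma$ so large that
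$$\gamma\ge M\sup_Q(\|S\|+\|S^{-1}\|),\qquad\gamma^{-2}\varphi_{tt}(Q)\le\epsilon.$$
The measure $\nu:=2\nu_0+\gamma^{-2}\varphi_{tt}|_Q$ has mass at most $3\epsilon$.

Divide $\mathbb R^d$ into cubes of side $\ell$, and $I$ into equal intervals of length $\tau$, with
$$(M+4\gamma^2)\tau\le\ell.\tag{11}$$
A *cell* consists of one such interval $I'=[\alpha,\alpha+\tau]$ and one cube $W$ meeting $\Omega$. Its enlargement is
$$Z:=[\alpha-4\tau,\alpha+5\tau]\times3W,$$
where $3W$ is the concentric cube of side $3\ell$. No point belongs to more than $10\cdot4^d$ enlargements. Fix $\ell$ so small that, whenever (11) holds, each $Z$ lies in $Q$ and
$$S(y')^{-2}\le2S(y)^{-2},\qquad y,y'\in Z.$$

In a given cell, freeze $S$ at one point of $Z$ and set $P:=\operatorname{diag}(\gamma,S)$. Then
$$\mu:=\operatorname{tr}(P^{-2}D^2\varphi)\le2K\,dy+\nu\qquad\text{on }Z.\tag{12}$$
A *segment* of the cell is a solution $\xi$ on $I'$ with $\xi(\alpha)\in W$. Define ellipsoids, tubes, and an integrated oscillation by
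$$E(y,s):=\{y'\mid|P(y'-y)|\le s\},\qquad N(\xi,s):=\bigcup_{t\in I'}E((t,\xi(t)),4s),$$
$$\omega(\xi,s):=\int_{I'}\operatorname{diam}\,SF\big(E((t,\xi(t)),s)\big)\,dt.$$
For $0<s\le s_0:=\gamma\tau$, the tube $N(\xi,s)$ is a compact subset of $Z$, by (11).

By (10), $|SJq_\xi|=|S^{-1}q_\xi|\le|P^{-1}q|$ for $q=(q_t,q_\xi)$. Apply Lemma 4.1 to $\varphi\circ P^{-1}$. Since $\det P=\gamma$ and $F=J(c\xi-\partial_\xi\varphi)$, we obtain
$$\operatorname{diam}SF(E(y,s))\le2c\gamma^2s+C_1\gamma s^{-d}\mu(E(y,4s)).$$
The volume of $E(y,4s)$ is a dimensional constant times $s^{d+1}/\gamma$. Moreover, a given point belongs to $E((t,\xi(t)),4s)$ for a set of times of measure at most $8s/\gamma$. Hence (12) and Fubini's theorem give
$$\omega(\xi,s)\le K'\tau s+8C_1s^{1-d}\nu(N(\xi,s)),\qquad0<s\le s_0,\tag{13}$$
where $K'$ is independent of $\tau$ and of the cell. Note that the coefficient $8C_1$ does not depend on $\epsilon$.

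We finally fix $\tau$ such that (11) holds and $K'\tau\le1/8$. A radius $s\in(0,s_0]$ is called *light* for $\xi$ if
$$64C_1\nu(N(\xi,s))\le s^d.$$
By (13), a light radius satisfies $\omega(\xi,s)\le s/4$. A segment is *heavy* if some radius in $(0,s_0]$ is not light for it.

**Lemma 4.3.** Let $s$ be light for the segment $\xi$. Let $\eta$ be a $\rho$-solution on $I'$ with $\gamma\rho\le s/4$, and suppose that $|S(\eta-\xi)|\le s/4$ at some time in $I'$. Then
$$\int_{I'}|S(\eta'-\xi')|\,dt\le s/4,\qquad\max_{I'}|S(\eta-\xi)|\le s/2.$$

**Proof.** Consider the largest subinterval of $I'$ containing the given time on which $|S(\eta-\xi)|\le3s/4$. On it,
$$B((t,\eta(t)),\rho)\subset E((t,\xi(t)),s).$$
Both $\eta'$ and $\xi'$ therefore lie in the convex hull of the image of this ellipsoid under $F$. The integral of $|S(\eta'-\xi')|$ over the subinterval is thus at most $\omega(\xi,s)\le s/4$, and $|S(\eta-\xi)|\le s/2$ there. By continuity, the subinterval is all of $I'$. □

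**Lemma 4.4.** The initial points $\xi(\alpha)$ of the heavy segments of a cell form a set of outer measure at most $C_2\nu(Z)$.

**Proof.** For each heavy $\xi$, choose a nonlight radius $s_\xi$ greater than half the supremum of its nonlight radii. Then every $s$ with $2s_\xi\le s\le s_0$ is light. Write $N_\xi:=N(\xi,s_\xi)$.

We first show that, for heavy segments $\xi$ and $\eta$,
$$N_\xi\cap N_\eta\ne\emptyset,\quad s_\eta\le2s_\xi\quad\Longrightarrow\quad|S(\eta(\alpha)-\xi(\alpha))|\le216s_\xi.\tag{14}$$
Indeed, there are $t,t'\in I'$ with
$$|P[(t,\xi(t))-(t',\eta(t'))]|\le12s_\xi.$$
Since $|S\eta'|\le\gamma$, it follows that $|S(\eta(t)-\xi(t))|\le24s_\xi$. If $96s_\xi\le s_0$, Lemma 4.3 with $s=96s_\xi$ and $\rho=0$ gives (14). Otherwise, $S(\eta-\xi)$ varies on $I'$ by at most $2\gamma\tau=2s_0<192s_\xi$, and (14) again follows.

Now, successively for $j=0,1,\dots$, select a maximal family of heavy segments with $2^{-j-1}s_0<s_\xi\le2^{-j}s_0$ whose tubes are disjoint from each other and from those already selected. The selected tubes have positive $\nu$-measure, so they are countable in number. The tube of any heavy $\eta$ meets that of a selected $\xi$ with $s_\eta\le2s_\xi$. By (14) and $\det S=1$, the outer measure in question is at most
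$$|B(0,1)|\sum_{\xi\text{ selected}}(216s_\xi)^d\le C_2\sum_{\xi\text{ selected}}\nu(N_\xi)\le C_2\nu(Z).\qquad\square$$

**Theorem 4.1.** Under Assumption A1, exactly one arc starts from almost every $\xi_0\in\mathbb R^{2p}$, and this arc is regular. The maps $\Phi_t:\xi_0\mapsto\xi(t)$ preserve Lebesgue measure, and the matrix $A$ in (7) is symplectic. The same conclusions hold for the solutions of $\xi'\in J\partial_\xi H(t,\xi)$, where $H$ is any compactly supported semiconcave function.

**Proof.** By Lemma 2.1, applied to an increasing sequence of balls, it suffices to treat compactly supported $H$. This reduction also applies to preservation of measure, because the a priori bounds in that lemma hold backward in time as well.

Let $\Phi_t^\rho$ be the Hamiltonian flow of a mollification of $H$, with a nonnegative kernel supported in $B(0,\rho)$. These maps are symplectic and preserve volume. Their trajectories are $\rho$-solutions.

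*Step 1. Avoiding heavy segments.* Fix $\epsilon$ and construct the cells above. Let $\alpha_m$ be the left endpoints of the time intervals. By Lemma 4.4 and the bounded overlap of the enlargements, there are open sets $O_m\subset\mathbb R^d$ containing the initial points of all heavy segments that start at time $\alpha_m$, with
$$\sum_m|O_m|\le C_3\epsilon.$$
The sets
$$D_n:=\{\xi_0\in\Omega\mid\Phi^{1/n}_{\alpha_m}(\xi_0)\in O_m\text{ for some }m\}$$
have measure at most $C_3\epsilon$. By Fatou's lemma, so does $\liminf D_n$.

Let $\xi_0\in\Omega\setminus\liminf D_n$. Then $\xi_0\notin D_n$ for infinitely many $n$. By Ascoli's theorem, a subsequence of the corresponding trajectories converges to a solution $\xi$ starting from $\xi_0$. Since $O_m$ is open, $\xi(\alpha_m)\notin O_m$ for every $m$. Hence no segment of $\xi$ is heavy.

*Step 2. Stability.* Let $\eta$ be a $\rho$-solution. On $I'=[\alpha_m,\alpha_m+\tau]$, set
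$$e_m:=|\eta(\alpha_m)-\xi(\alpha_m)|,\qquad s:=4\gamma(e_m+\rho).$$
We claim that
$$\int_{I'}|\eta'-\xi'|\,dt\le8\gamma^2(e_m+\rho).\tag{15}$$
For $0<s\le s_0$, this follows from Lemma 4.3. For $s=0$, apply that lemma with radii tending to zero. For $s>s_0$, the integral is at most $2M\tau\le2s_0<2s$. Induction over the finitely many intervals now gives (6a).

Similarly, the integral of $\operatorname{diam}F_\rho(t,\xi(t))$ over $I'$ is at most
$$\gamma\,\omega(\xi,\gamma\rho)\le\gamma^2\rho/4$$
if $0<\gamma\rho\le s_0$, and at most $2M\tau\le2\gamma\rho$ if $\gamma\rho>s_0$. This gives (6b), the case $\rho=0$ following by monotonicity.

Since $\epsilon$ is arbitrary and $\Omega$ can be taken arbitrarily large, almost every point is the initial value of an $L$-stable solution for some $L$. That solution is unique by (6a).

*Step 3. Differentiability.* Write the set of initial values of all stable solutions as a countable union of sets $G_j$, each of diameter at most $1$ and with a common stability constant $L_j$. By (6a), $\Phi_T$ is Lipschitzian on $G_j$. Extend it from $G_j$ to a Lipschitz map $\Psi_j$ on $\mathbb R^d$.

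Let $G_j'$ be the set of points of $G_j$ at which both $\Psi_j$ and $\operatorname{dist}(\cdot,G_j)$ are differentiable. By Rademacher's theorem, $G_j\setminus G_j'$ is null. At $\xi_0\in G_j'$, the distance function has a minimum, so its derivative is zero. Given a $\rho$-solution $\eta$, we can therefore choose $\xi_1\in G_j$ with
$$|\xi_1-\eta(0)|=o(|\eta(0)-\xi_0|).$$
Stability of the solution from $\xi_1$ gives
$$|\eta(T)-\Psi_j(\xi_1)|\le L_j(|\eta(0)-\xi_1|+\rho).$$
Expanding $\Psi_j$ at $\xi_0$ proves (7), with $A=\Psi_j'(\xi_0)$.

*Step 4. Invariance.* By (6a), $\Phi_t^\rho\to\Phi_t$ a.e. as $\rho\to0$. All these maps equal the identity outside a fixed ball. Dominated convergence gives $\int\psi\circ\Phi_t=\int\psi$ for every continuous $\psi$ with compact support.

By (7), the symplectic maps
$$v\mapsto s^{-1}[\Phi_T^{s^2}(\xi_0+sv)-\Phi_T(\xi_0)]$$
converge to $v\mapsto Av$, uniformly on the unit ball, as $s\to0$. The Eliashberg–Gromov theorem states that a uniform limit of symplectic embeddings has a symplectic derivative wherever it is differentiable (Ref. 19, Section 2.2). Hence $A$ is symplectic. □

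## 5. Convergence

The first consequence concerns the initial-value problem.

**Theorem 5.1.** Under Assumption A1, let $\xi$ be a regular arc; in particular, $\xi(0)$ may be almost any point of $\mathbb R^{2p}$. There is a constant $C$ such that, on every partition with $h$ small enough, discrete arcs start from $\xi(0)$ and all of them satisfy $\|\eta-\xi\|_{1,1}\le Ch$.

**Proof.** Combine Lemma 3.1, (6a), and Theorem 4.1. □

The equation $x'=x$ shows that the order cannot be improved.

We turn to the boundary conditions. For $\sigma\in\mathbb R^{m_2}$, set $\sigma^\pm:=\max(\pm\sigma,0)$ componentwise, and define
$$\beta(x,z,\lambda_1,\sigma):=\big(z-(g_{0x}+\lambda_1\cdot g_{1x}+\sigma^+\cdot g_{2x})(x),\ g_1(x),\ g_2(x)+\sigma^-\big).$$
With $\lambda_2=\sigma^+$, the terminal conditions in (2) and (4) are equivalent to
$$\beta(\xi(T),\lambda_1,\sigma)=(a,b),\tag{16}$$
and then $\sigma=\lambda_2+g_2(x(T))-b_2$. The shooting variable is $w:=(z(0),\lambda_1,\sigma)$.

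Consider a regular normal extremal for which no component of $\sigma$ vanishes. The function $\beta$ is $C^1$ near $(\xi(T),\lambda_1,\sigma)$, and we define a square matrix $D$ by
$$D(\delta z,\delta\lambda_1,\delta\sigma):=\beta'(\xi(T),\lambda_1,\sigma)\big(A(0,\delta z),\delta\lambda_1,\delta\sigma\big).$$
Such an extremal is called *nondegenerate* if $D$ is invertible.

**Lemma 5.1.** Under Assumptions A1 and A2, for almost every $(x_0,a,b)$, all regular normal extremals of the CRP are nondegenerate.

**Proof.** Use the notation of Step 3 above. The maps
$$\Theta_j(x_0,z_0,\lambda_1,\sigma):=\big(x_0,\beta(\Psi_j(x_0,z_0),\lambda_1,\sigma)\big)$$
are locally Lipschitzian between spaces of equal dimension. They send null sets to null sets. By the area formula, they also send the points with a singular derivative to a null set.

For each $j$, discard the images of these points, of the points with $(x_0,z_0)\in G_j\setminus G_j'$, and of the points where a component of $\sigma$ vanishes. A regular normal extremal with any remaining data starts in some $G_j'$. At the corresponding point, $\Theta_j$ is differentiable and $\det D=\det\Theta_j'\ne0$. □

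**Theorem 5.2.** Under Assumptions A1 and A2, let $(\xi,\lambda)$ be a nondegenerate regular normal extremal of the CRP. For almost every $(x_0,a,b)$, this includes every regular normal extremal. There are $C,\delta,h_0>0$ such that, on every partition with $h\le h_0$, the DRP with the same data has a normal extremal $(\eta,\lambda^h)$ satisfying
$$\|\eta-\xi\|_{1,1}+|\lambda^h-\lambda|\le Ch.\tag{17}$$
Moreover, (17) holds for every normal extremal of the DRP with $|\eta(0)-\xi(0)|+|\lambda^h-\lambda|\le\delta$.

**Proof.** Let $\bar w$ be the shooting variable of $(\xi,\lambda)$. For $w=(z_0,\lambda_1^h,\sigma^h)$ and a polygon $\eta$ starting from $(x_0,z_0)$, define the residual
$$\mathcal R:=\beta(\eta(T),\lambda_1^h,\sigma^h)-(a,b).$$
If $\eta$ is a discrete arc, Lemma 3.1 and (7) give
$$\mathcal R=D(w-\bar w)+o(|w-\bar w|)+O(h).$$
Hence there are $\delta_1,C'>0$ such that, for discrete arcs with $|w-\bar w|\le\delta_1$ and $h$ small,
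$$|w-\bar w-D^{-1}\mathcal R|\le\tfrac12|w-\bar w|+C'h.\tag{18}$$

Let $\tilde F$ and $M$ be as in Lemma 3.1, for $\Omega_0=B(\xi(0),1)$. Let $\Pi$ be the projection onto $B(\bar w,4C'h)$, with $4C'h\le\min(\delta_1,1)$. A point
$$(w,v)\in B(\bar w,4C'h)\times B(0,M)^k$$
determines a polygon with initial value $(x_0,z_0)$ and slopes $v_i$. The map
$$(w,v)\mapsto\{\Pi(w-D^{-1}\mathcal R)\}\times\prod_i\tilde F(t_i,x_i,z_{i+1})$$
is upper semicontinuous and has nonempty compact convex values in the same set. By Kakutani's theorem, it has a fixed point.

The polygon of this fixed point is a discrete arc, by Lemma 3.1. By (18), $w-D^{-1}\mathcal R$ is within $3C'h$ of $\bar w$, so it is unchanged by $\Pi$. Therefore $\mathcal R=0$, and we have a normal extremal of the DRP.

For any discrete arc with $\mathcal R=0$ and $|w-\bar w|\le\delta_1$, inequality (18) gives $|w-\bar w|\le2C'h$, and (6a) gives (17). Finally, the condition $|w-\bar w|\le\delta_1$ follows from the last hypothesis of the theorem when $\delta$ and $h_0$ are small, by (6a) and the formula for $\sigma$ after (16). □

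We next determine when the optimal arc is regular. Suppose that there are no terminal constraints. Optimal relaxed controls then exist for the CRP and the DRP, and they give normal extremals (Refs. 1 and 16), which we call *optimal arcs*. Let $V(x_0,a)$ be the optimal value of the CRP.

For a fixed control, the cost has gradient $(z(0),x(T))$ with respect to $(x_0,a)$. This gradient is locally Lipschitzian, uniformly in the control. Thus $V$ is locally semiconcave, and $(z(0),x(T))\in\partial V(x_0,a)$ for every optimal arc. By Alexandrov's theorem, in its form for supergradients (Ref. 20, Chapter 13), there is a set $\mathcal D$ of full measure at whose points $e=(x_0,a)$
$$\sup_{q\in\partial V(e')}|q-\nabla V(e)-D^2V(e)(e'-e)|=o(|e'-e|).\tag{19}$$
Let $Y:=V_{x_0a}$ be the mixed block of this Hessian. Its transpose is the derivative of the optimal terminal state with respect to the initial state.

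**Theorem 5.3.** Under Assumptions A1 and A2, suppose that there are no terminal constraints. For almost every $(x_0,a)$, the CRP has a regular optimal arc if and only if $\det Y\ne0$. In this case, the optimal arc $\xi$ is unique, a classical optimal control exists, and all optimal arcs of the DRP satisfy $\|\eta-\xi\|_{1,1}\le Ch$ for small $h$.

**Proof.** For $e\in\mathcal D$, every optimal arc starts from
$$\Theta(e):=(x_0,V_{x_0}(e)).$$
If $\det Y(e)\ne0$, then (19) gives an integer $j$ such that
$$|\Theta(e')-\Theta(e)|\ge|e'-e|/j,\qquad e'\in\mathcal D,\quad|e'-e|\le1/j.$$
Consequently, $\{e\in\mathcal D\mid\det Y\ne0\}$ is a countable union of sets on which $\Theta$ has a Lipschitzian inverse. The part of it that $\Theta$ maps into the exceptional set of Theorem 4.1 is therefore null. This proves sufficiency.

Conversely, let $e\in\mathcal D$ have a regular optimal arc $\xi$. For $a'$ near $a$, let $\eta$ be an optimal arc for $(x_0,a')$. By (19),
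$$\eta(0)-\xi(0)=(0,Y(a'-a))+o(|a'-a|).$$
Subtracting the two conditions (16) and using (7), we obtain
$$a'-a=DY(a'-a)+o(|a'-a|).$$
Hence $DY$ is the identity. Thus $\det Y\ne0$, and $\xi$ is nondegenerate. Uniqueness and the existence of a classical optimal control follow from Proposition 2.2.

Now take discrete optimal arcs on any sequence of partitions with $h\to0$. They are bounded, by (4), (8), and Gronwall's inequality. By Lemma 3.1 they are relatively compact, and every uniform cluster point is a normal extremal of the CRP.

Let $\bar r_i$ be the mean over $[t_i,t_{i+1}]$ of a continuous optimal control. Its trajectory satisfies
$$x(t_{i+1})=x(t_i)+h_if(t_i,x(t_i),\bar r_i)+O(h_i^2).$$
The discrete optimal value is therefore at most $V+O(h)$. Every cluster point is thus optimal, and so equals $\xi$. The last assertion of Theorem 5.2 now gives the estimate. □

For almost all data, therefore, relaxation is needed only where the map from initial states to optimal terminal states has zero Jacobian. The following examples show the limits of these results. In both, $U=\{-1,1\}$, $T=1$, and superscripts in parentheses denote components.

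**Example 5.1.** *Not every extremal is a limit of discrete ones.* Let
$$f=(u,-x^{(1)}u),\qquad g_0=x^{(2)}+(x^{(1)})^2/2,\qquad a=0.$$
The cost is independent of the control. Every relaxed control gives a normal extremal, with $z=(x^{(1)},1)$.

On a uniform partition, let $\bar u_i\in[-1,1]$ be the mean of $r_i$. By (8a) and (8b), the quantities $z^{(2)}$ and $\theta:=z_i^{(1)}-z^{(2)}x_i^{(1)}$ are independent of $i$. Condition (8c) says that $\bar u_i$ minimizes
$$u\mapsto(\theta+hz^{(2)}\bar u_i)u$$
on $[-1,1]$. If $z^{(2)}>0$, then $\bar u_i$ is the projection of $-\theta/(hz^{(2)})$ onto $[-1,1]$, for every $i$. Hence an extremal whose mean control is not a.e. constant is not a limit of discrete arcs on uniform partitions, whatever their boundary values.

**Example 5.2.** *Exceptional arcs can be optimal for an open set of data.* Let
$$f=(u,(x^{(1)})^2),\qquad g_0=x^{(2)}.$$
For $(x_0,a)$ near zero, the optimal $x^{(1)}$ moves to zero at unit speed, stays there on an interval, and moves at unit speed to its terminal value. No classical control generates this arc. By Proposition 2.2, it is not regular.

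## 6. Recovery of Classical Controls

In Ref. 1, a classical control is obtained by subdividing each step among the atoms of the discrete relaxed control. Near a regular arc, one atom per step is sufficient, and it may be chosen arbitrarily.

**Theorem 6.1.** Under Assumption A1, let $\xi=(x,z)$ be a regular arc, and let $\eta$ be discrete arcs with $|\eta(0)-\xi(0)|=O(h)$. Choose any $u_i\in\operatorname{supp}r_i$, and set $\hat u(t):=u_i$ on $[t_i,t_{i+1})$. The solution $\hat x$ of (1) with control $\hat u$ and initial value $x(0)$ satisfies $\|\hat x-x\|_{1,1}=O(h)$.

**Proof.** By (8c), $u_i$ minimizes $z_{i+1}\cdot f(t_i,x_i,\cdot)$. By (5), $f(t_i,x_i,u_i)$ is the first component of an element of $F(t_i,x_i,z_{i+1})$. Lemma 3.1 and (6a) show that this set lies in $F_{Ch}(t,\xi(t))$ for $t\in[t_i,t_{i+1}]$. Hence (6b) gives
$$\sum_i\int_{t_i}^{t_{i+1}}|f(t_i,x_i,u_i)-x'(t)|\,dt\le LCh.$$
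Since $|x_i-x(t)|=O(h)$ on each step,
$$\int_I|f(t,x(t),\hat u(t))-x'(t)|\,dt=O(h).$$
Gronwall's inequality gives $\|\hat x-x\|_\infty=O(h)$, and the state equation gives the estimate for the derivatives. □

Theorem 6.1 applies to the discrete extremals of Theorem 5.2 and to the discrete optimal controls of Theorem 5.3. In both cases, it yields a classical step control on the original partition whose cost and terminal constraint values differ by $O(h)$ from those of the continuous extremal.
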